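\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Asymptotic Normality for\\ Maximum Likelihood Estimation with FROC Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a free-response receiver operating characteristic (FROC) study, an observer marks a random number of locations on each image and scores every mark. Sun, Liu and Zhou showed that, in the initial-detection-and-candidate-analysis model, the maximum likelihood estimators of the count parameters and the score parameters are consistent and jointly asymptotically normal. We give a short, self-contained proof of their theorem under the same assumptions. We maximize the likelihood over a shrinking ball and test the first-order optimality condition at the linearized estimator. The resulting inequality gives the existence of a local maximum, its rate of convergence and its limiting distribution together. The proof needs no separate consistency argument, no continuity of second derivatives, no fixed point theorem and no limit theorem for random sample sizes. It also covers every consistent solution of the likelihood equations.
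\end{abstract}

\section{Introduction}
\label{s:intro}

Free-response studies measure how well a reader or an algorithm finds and locates lesions. The initial-detection-and-candidate-analysis (IDCA) model of \citet{edwards} describes such a study in two stages: candidate locations are selected, and each candidate then receives a confidence score. \citet{sun} developed inference for this model with continuous scores. Their main result, Theorem~1 of their paper, gives the joint limiting distribution of the maximum likelihood estimator (MLE), and all of their confidence intervals rest on it. The difficulty they identify is that the number of scores is random and carries information about the parameters. They describe their proof as an adaptation of the usual one for the MLE. It appears in supporting information that we have not seen, so we compare our proof with the general arguments in the literature.

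There are three standard types of argument for a likelihood that need not be concave. The first goes back to \citet{cramer}; the version in \citet[Theorem~4.17]{shao} has the assumptions closest to those used here. It expands the log-likelihood on a small sphere to trap a root of the likelihood equations. It then makes a second expansion, of the gradient, and controls the Hessian at random points. The second type obtains a root from the inverse function theorem or a contraction \citep{foutz,yuan,kuchibhotla}. In particular, \citet[Theorem~2.2]{kuchibhotla} obtains existence and a linear expansion in one deterministic statement. Arguments of this type need the Hessian to be nearly constant throughout a ball. The third type compares the criterion at its maximizer and at a linearized estimator (\citealp[Chapter~VII]{pollard}; \citealp[Theorem~5.23]{vaart}). It allows less smoothness, but it assumes consistency, establishes a rate separately, and uses empirical process bounds. To carry a fixed-sample result over to a random number of observations, one can add a random-index limit theorem \citep{anscombe,shin}.

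In this article we prove the theorem from one expansion and one inequality. The expansion is the definition of the derivative of the gradient at the true parameter. The inequality says that, at a maximizer over a ball, the gradient has nonpositive inner product with every direction into the ball. This holds even on the boundary, so we do not have to show first that a root exists. That the maximizer is interior follows at the end from its rate of convergence. The random sample size causes no extra work, because we sum over lesions and subjects, which are independent and identically distributed (i.i.d.) and fixed in number.

The ingredients are classical, and our contribution is their arrangement. The comparison point is the one used by \citet{pollard} and \citet{vaart}. Testing the optimality condition at a comparison point is the usual stability argument for variational inequalities \citep{kinderlehrer}, and \citet{loh} used it to bound the error of local optima of $M$-estimators.

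Section~\ref{s:notation} sets out the model, Section~\ref{s:result} states the theorem and its use for accuracy indices, and Section~\ref{s:discuss} is a discussion. The complete proof is in Appendix~A. Appendix~B gives two examples that explain how the theorem must be read.

\section{Notations and Model Assumptions}
\label{s:notation}

We follow the notation of \citet{sun}. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\nabla$ differentiates with respect to the parameter.

\subsection{Notations}

The study has $K_1$ positive and $K_2$ negative subjects. Positive subject $i$ has a fixed number $t_i$ of lesions, and $T=\sum_i t_i$. Let $L_{is}=1$ if lesion $s$ of subject $i$ is marked, in which case it has a score $Y_{is}$, and let $L_{is}=0$ otherwise. Negative subject $j$ receives $m_j$ false positive marks, with scores $X_{j1},\dots,X_{jm_j}$. Positive subject $i$ receives $n_i$ false positive marks, with scores $X^*_{i1},\dots,X^*_{in_i}$. Put
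\[
\bar m=\frac1{K_2}\sum_j m_j,\qquad \bar L=\frac1T\sum_{i,s}L_{is}.
\]
Empty sums are $0$ and empty products are $1$. All limits are taken as $K_2\to\infty$ with $T/K_2\to c>0$.

\subsection{Model Assumptions}

The assumptions of \citet{sun} are as follows.

\begin{itemize}
\item[$A_1$:] The variables $L_{is}$ are Bernoulli with mean $p\in(0,1)$, the $m_j$ are Poisson with mean $\lambda>0$, and the $n_i$ are Poisson with mean $\lambda_2$.
\item[$A_2$:] All of these counts are independent.
\item[$A_3$:] Given $\{L_{is}\}$, the recorded $Y_{is}$ are i.i.d.\ with distribution $G_{\theta_1}$.
\item[$A_4$:] Given $\{m_j\}$, the $X_{jr}$ are i.i.d.\ with distribution $F_{\theta_2}$. Given $\{n_i\}$, the $X^*_{iq}$ are i.i.d.\ with distribution $F_{\theta_3}$.
\item[$A_5$:] The three arrays of scores, each indexed by its own counts, are independent.
\item[$A_6$:] The score distributions have densities $g_{\theta_1}$, $f_{\theta_2}$, $f_{\theta_3}$ with positive definite Fisher information matrices. The integral of each density, and of its first derivative in the parameter, may be differentiated under the integral sign.
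\end{itemize}

The parameters $\theta_1$ and $\theta_2$ range over open subsets of Euclidean spaces. With $\psi=(p,\theta_1)$ and $\gamma=(\lambda,\theta_2)$, the data $\mathcal Y$ of one lesion and the data $\mathcal X$ of one negative subject have likelihoods
\[
l^{(1)}_\psi(\mathcal Y)=p^L(1-p)^{1-L}g_{\theta_1}(Y)^L,\qquad
l^{(2)}_\gamma(\mathcal X)=\frac{\lambda^me^{-\lambda}}{m!}\prod_{r=1}^m f_{\theta_2}(X_r).
\]

\begin{itemize}
\item[$A_7$:] For each $\psi$ and $\gamma$ there are $\rho>0$ and functions $h_1,h_2$ with $Eh_1(\mathcal Y)<\infty$ and $Eh_2(\mathcal X)<\infty$ such that, for all possible $\mathcal Y$ and $\mathcal X$,
\[
\sup_{\|\xi-\psi\|<\rho}\|\nabla^2\log l^{(1)}_\xi(\mathcal Y)\|\le h_1(\mathcal Y),\qquad
\sup_{\|\xi-\gamma\|<\rho}\|\nabla^2\log l^{(2)}_\xi(\mathcal X)\|\le h_2(\mathcal X).
\]
\end{itemize}

Assumption $A_7$ presupposes that the densities in each family are positive on a common sample space and twice differentiable in the parameter. We do not assume that the second derivatives are continuous. In \citet{sun} the likelihood inside each supremum is printed with the center of the ball as its subscript; the supremum shows that $\xi$ is meant.

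\section{Main Results}
\label{s:result}

Up to an additive constant, the log-likelihood for $\eta=(\lambda,p,\theta_2,\theta_1)$ is
\begin{equation}
\label{e:lik}
\begin{split}
\log\mathcal L(\eta)={}&K_2\{\bar m\log\lambda-\lambda\}+T\{\bar L\log p+(1-\bar L)\log(1-p)\}\\
&+\sum_{j=1}^{K_2}\sum_{r=1}^{m_j}\log f_{\theta_2}(X_{jr})+\sum_{i,s:\,L_{is}=1}\log g_{\theta_1}(Y_{is}).
\end{split}
\end{equation}
Each of the four terms involves a different parameter. The first two can be stationary only at $\lambda=\bar m$ and $p=\bar L$. They are maximized there whenever $\bar m>0$ and $0<\bar L<1$, an event whose probability tends to one.

\subsection{Asymptotic Property of the MLE}

Let $I_f(\theta_2)$ and $I_g(\theta_1)$ be the Fisher information matrices of a single score from $F_{\theta_2}$ and from $G_{\theta_1}$. Part (i) below is Theorem~1 of \citet{sun}. Part (ii) comes from the same proof.

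\begin{theorem}
\label{t:main}
Suppose that $A_1$--$A_7$ hold.
\begin{itemize}
\item[(i)] There is a consistent sequence $\hat\eta=(\hat\lambda,\hat p,\hat\theta_2,\hat\theta_1)$ which, with probability tending to one, is a local maximizer of $\mathcal L$ and solves the likelihood equations. It satisfies $\sqrt{K_2}\,(\hat\eta-\eta)\xrightarrow{d}N(0,\Sigma)$, where
\[
\Sigma=\diag\left\{\lambda,\ \frac{p(1-p)}{c},\ \frac1\lambda I_f(\theta_2)^{-1},\ \frac1{cp}I_g(\theta_1)^{-1}\right\}.
\]
\item[(ii)] Every consistent sequence $\tilde\eta$ that solves the likelihood equations with probability tending to one satisfies $\tilde\eta-\hat\eta=o_p(K_2^{-1/2})$, and so has the same limiting distribution.
\end{itemize}
\end{theorem}

Appendix~A contains the proof. A sequence of MLEs is understood here in Cram\'er's sense: the maximum is local, and the theorem asserts its existence near the true parameter. Appendix~B shows that this reading is forced. Under $A_1$--$A_7$ a global maximum need not exist, and the parameter need not be identifiable. Whenever the global MLE exists and is consistent, part (ii) applies to it. For the normal and beta families used by \citet{sun}, the log-likelihood is concave in the natural parameters, so the local maximum in part (i) is already global.

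\subsection{The Confidence Sets for Accuracy Indices}

Accuracy indices, such as the area under the alternative FROC curve and the lesion localization fraction at a fixed false positive fraction, are functions of all four components of $\eta$ \citep[Theorems~2 and~3]{sun}. Let $h$ be a vector of $k$ indices, differentiable at $\eta$ with Jacobian $D$. Theorem~\ref{t:main} and the delta method give
\[
\sqrt{K_2}\,\{h(\hat\eta)-h(\eta)\}\xrightarrow{d}N(0,V),\qquad V=D\Sigma D^\top .
\]
If $V$ is nonsingular and $\hat V$ estimates it consistently, confidence sets follow from
\[
K_2\{h(\hat\eta)-h(\eta)\}^\top\hat V^{-1}\{h(\hat\eta)-h(\eta)\}\xrightarrow{d}\chi^2_k .
\]
This is the construction of \citet[Sections~3.2--3.4]{sun}, with two differences from the formulas printed there. With $\Sigma$ as above, the standard errors are scaled by $K_2$ rather than $K_1+K_2$, and the degrees of freedom are $k$ rather than $k-1$.

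\section{Discussion}
\label{s:discuss}

The asymptotic theory of the IDCA model needs only the i.i.d.\ law of large numbers, the i.i.d.\ central limit theorem and dominated convergence. The counts and the scores give asymptotically independent estimators because the gradient contributed by the scores has conditional mean zero given the counts. The factors $1/\lambda$ and $1/p$ in $\Sigma$ are the reciprocals of the expected numbers of scores per negative subject and per lesion.

The lemma in Appendix~A uses only the mean and variance of the counts. Thus, for the same score families, the limit remains valid when the $m_j$ are i.i.d.\ with mean $\lambda$ and any finite variance, provided the first entry of $\Sigma$ is replaced by $\operatorname{Var}(m_j)$. Like the original theorem, our result assumes that scores on the same subject are conditionally independent, and it gives no finite-sample guarantee of coverage.

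\section*{Appendix A: Proof of Theorem~\ref{t:main}}

By $A_1$--$A_5$, the negative subjects and the lesions form two independent samples of the same kind. Each has $n$ i.i.d.\ units. Unit $j$ consists of a count $M_j$, with mean $\nu>0$ and variance $\tau^2$, and of scores $Z_{j1},\dots,Z_{jM_j}$ that are conditionally i.i.d.\ with a density $f_\theta$:
\[
\begin{array}{lccccc}
 & n & M_j & \nu & \tau^2 & f_\theta\\ \hline
\text{negative subjects} & K_2 & m_j & \lambda & \lambda & f_{\theta_2}\\
\text{lesions} & T & L_{is} & p & p(1-p) & g_{\theta_1}
\end{array}
\]
We treat both at once, with $\theta$ the true value. Let $Z\sim f_\theta$, and write
\[
s_u=\nabla\log f_{\theta+u},\qquad H=\nabla^2\log f_\theta,\qquad I=E\{s_0(Z)s_0(Z)^\top\}.
\]
By $A_6$, $\int\nabla f_\theta=0$ and $\int\nabla^2f_\theta=0$. Since $H=\nabla^2f_\theta/f_\theta-s_0s_0^\top$, this gives
\begin{equation}
\label{e:info}
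Es_0(Z)=0,\qquad EH(Z)=-I.
\end{equation}
Let $b(z)$ be the bound in $A_7$ for a unit with count $1$ and score $z$. The Hessian of the log-density of $z$ is a diagonal block of the Hessian in $A_7$, and count $1$ has positive probability. Hence
\begin{equation}
\label{e:env}
\|\nabla^2\log f_{\theta+u}(z)\|\le b(z)\quad(\|u\|<\rho),\qquad Eb(Z)<\infty.
\end{equation}

For a function $a$ of one score, put
\[
\Pn a=\frac1n\sum_{j=1}^n\sum_{r=1}^{M_j}a(Z_{jr}).
\]
This is an average of $n$ i.i.d.\ terms. If $a(Z)$ is integrable, conditioning on $M_j$ shows that their mean is $\nu Ea(Z)$. Let $\bar M$ be the average count, and define
\[
Q(u)=\Pn\log f_{\theta+u},\qquad J=\nu I,\qquad v=J^{-1}\Pn s_0 .
\]
Thus $nQ$ is the third or fourth term of \eqref{e:lik}, and $\theta+v$ is the linearized estimator. Dependence on $K_2$ is suppressed.

\begin{lemma}
\label{l:main}
Let $B=\{u:\|u\|\le\delta\}$, where $\delta$ is nonrandom, $\delta\to0$ and $\sqrt n\,\delta\to\infty$. Suppose that, with probability tending to one, the random vector $\hat u$ lies in $B$ and either maximizes $Q$ over $B$ or satisfies $\nabla Q(\hat u)=0$. Then $\hat u-v=o_p(n^{-1/2})$ and
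\[
\sqrt n\,(\bar M-\nu,\ \hat u)\xrightarrow{d}N\bigl(0,\diag\{\tau^2,J^{-1}\}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{The linear term.} Given $M_j$, the sum $\sum_{r\le M_j}s_0(Z_{jr})$ has mean $0$ and covariance $M_jI$. It therefore has covariance $J$ and is uncorrelated with $M_j$. The central limit theorem for the $n$ units gives
\begin{equation}
\label{e:clt}
\sqrt n\,(\bar M-\nu,\ v)\xrightarrow{d}N\bigl(0,\diag\{\tau^2,J^{-1}\}\bigr).
\end{equation}
So it suffices to prove $\hat u-v=o_p(n^{-1/2})$.

\emph{The expansion.} We may assume $\delta<\rho$. Put
\[
w_\delta(z)=\sup_{0<\|u\|\le\delta}\frac{\|s_u(z)-s_0(z)-H(z)u\|}{\|u\|},
\]
which is measurable because the ratio is continuous in $u$. The definition of the derivative gives $w_\delta\to0$ pointwise, and \eqref{e:env} with the mean value inequality gives $w_\delta\le2b$. By dominated convergence, $E\,\Pn w_\delta=\nu Ew_\delta(Z)\to0$. By \eqref{e:info} and the law of large numbers, $\Pn H\to-J$ in probability. Hence $\varepsilon=\Pn w_\delta+\|\Pn H+J\|$ is $o_p(1)$. Since $\nabla Q(u)=\Pn s_u$ and $\Pn s_0=Jv$,
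\begin{equation}
\label{e:exp}
\|\nabla Q(u)-J(v-u)\|\le\varepsilon\|u\|\qquad\text{for all }u\in B.
\end{equation}

\emph{The inequality.} Let $\kappa>0$ be the least eigenvalue of $J$. By \eqref{e:clt}, $v=O_p(n^{-1/2})$. So, with probability tending to one, $v\in B$, $\varepsilon\le\kappa/2$, and $\hat u$ has the assumed property. Work on this event and put $e=v-\hat u$. Then
\[
e^\top\nabla Q(\hat u)\le0 .
\]
This is trivial if the gradient vanishes. For a maximizer it holds because the segment from $\hat u$ to $v$ lies in $B$. By \eqref{e:exp},
\[
\kappa\|e\|^2\le e^\top Je\le e^\top\{Je-\nabla Q(\hat u)\}\le\varepsilon\|e\|\,\|\hat u\|\le\varepsilon\|e\|\,(\|e\|+\|v\|).
\]
Therefore $\|e\|\le2\varepsilon\|v\|/\kappa=o_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) In each sample take $\delta=n^{-1/4}$, which is eventually less than $\rho$, and let $\hat u$ maximize $Q$ over $B$. We choose $\hat u$ as a measurable function of that sample. This is possible because a function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable maximizer \citep[Lemma~2]{jennrich}. Lemma~\ref{l:main} gives $\hat u=O_p(n^{-1/2})$, so $\hat u$ is interior to $B$ with probability tending to one.

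Set $\hat\theta=\theta+\hat u$ in each sample, and set $\hat\lambda=\bar m$ and $\hat p=\bar L$. With probability tending to one, $\hat\eta$ is an interior local maximizer of every term of \eqref{e:lik}. It is then a local maximizer of $\mathcal L$ and solves the likelihood equations. By Lemma~\ref{l:main},
\begin{align*}
\sqrt{K_2}\,(\hat\lambda-\lambda,\ \hat\theta_2-\theta_2)&\xrightarrow{d}N\bigl(0,\diag\{\lambda,\ \lambda^{-1}I_f(\theta_2)^{-1}\}\bigr),\\
\sqrt{T}\,(\hat p-p,\ \hat\theta_1-\theta_1)&\xrightarrow{d}N\bigl(0,\diag\{p(1-p),\ p^{-1}I_g(\theta_1)^{-1}\}\bigr).
\end{align*}
The two left-hand sides are independent. Multiplying the second by $\sqrt{K_2/T}\to c^{-1/2}$ gives the stated joint limit, which implies consistency.

(ii) The likelihood equations force $\tilde\lambda=\bar m$ and $\tilde p=\bar L$. In each sample put $\tilde u=\tilde\theta-\theta$ and $\delta=n^{-1/4}+\{E\min(1,\|\tilde u\|)\}^{1/2}$. Consistency gives $\delta\to0$, and Markov's inequality gives $P(\|\tilde u\|>\delta)\to0$. By Lemma~\ref{l:main}, both $\tilde u$ and $\hat u$ equal $v+o_p(n^{-1/2})$.
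\end{proof}

\section*{Appendix B: The Meaning of the MLE}

These examples are not used in the proof.

\emph{A global maximum need not exist.} Following \citet{kiefer}, let the scores have the distribution $\frac12N(0,1)+\frac12N(\mu,\sigma^2)$, with $\mu\in\mathbb R$ and $\sigma>0$. Each first or second parameter derivative of the density is its second component times a polynomial in $z$. Differentiation under the integral is therefore valid, and the Hessian of the log-density is bounded, locally in $(\mu,\sigma)$, by a multiple of $1+z^4$. The two first derivatives are linearly independent, so the information is positive definite. Thus $A_6$ and $A_7$ hold. However, the likelihood tends to infinity when $\mu$ equals an observed score and $\sigma\to0$.

\emph{The choice of local maximum may have to depend on the true parameter.} Let the scores be $N(\theta^2,1)$ with $\theta\ne0$. The information is $4\theta^2$ and the second derivative of the log-density is $2z-6\theta^2$, so $A_6$ and $A_7$ again hold. The values $\theta$ and $-\theta$ give the same distribution, so no function of the data alone is consistent at both.

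\end{document}
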